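\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{ #1 \}}}
\newcommand{\FF}{\mathfrak{F}}

\begin{document}

\title{\bf On Local Ranks and the Approximate Unicity\\ of Time-Varying Quantile Spectra\\ of Arbitrary Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every real sequence, of any length, the integrated quantile spectrum computed from local ranks is shown to be independent of the observation window, up to an error $\varepsilon$ (in $L^2$ over frequencies, on average over time), as long as the window length stays between two consecutive critical scales. Up to logarithmic factors, there are at most $\varepsilon^{-2}$ critical scales for a given quantile level, and at most $\varepsilon^{-3}$ for all levels simultaneously. Both exponents are optimal. No stationarity, mixing or moment assumption is made. The result fails for ordinary autocorrelations and for cross-spectra between distinct quantile levels. For the latter, near-ties between neighboring ranks are the only obstruction, apart from a small proportion of windows.

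\medskip
\noindent{\bf Keywords}: Quantile-based spectrum, Time-varying spectrum, Local stationarity, Ranks, Regularity lemma, Martingale inequality.
\end{abstract}

\section{Introduction}

Wiener (1930) attached a spectrum to a single signal, without any probability model, provided that its lagged averages converge. A spectrum that varies over time is harder to define. It has to be computed over some window, and different windows need not agree. The theories of Priestley (1965), Martin and Flandrin (1985) and Dahlhaus (1997) all start from a stochastic model. Dahlhaus assumes that this model is locally close to a stationary one, and the resulting spectrum is then unique (Dahlhaus 1996).

Quantile-based spectra were developed by Hong (2000), Li (2008), Hagemann (2013), Dette et al.\ (2015) and Kley et al.\ (2016); their integrated version is studied in Goto et al.\ (2022). They require no moments, and can be computed from ranks. Birr et al.\ (2017) made them time-varying under an assumption of \emph{local strict stationarity}. Birr et al.\ (2016) then used Wigner-Ville spectra to show that the result is the same for all families of approximating stationary processes.

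That unicity presupposes that an approximating family exists. This excludes random walks, for instance, and it is a property of a triangular array, of which only one row is observed. The analyst holding that row chooses a window rather than an approximating family. Does the spectrum depend on that choice?

In this paper, we answer the question without any assumption on the data. Some dependence is unavoidable: a series that switches between two regimes every thousand observations looks different through windows of length $10^2$ and $10^5$. We show that such changes can only happen a bounded number of times. Measure the distance between two integrated quantile spectra in $L^2$ over frequencies, uniformly over the quantile level, and average it over time. Then every real sequence has at most
\[
C\,\varepsilon^{-3}\log^4(1/\varepsilon)
\]
critical dyadic scales, whatever its length, and between two consecutive critical scales all windows yield the same spectrum up to $\varepsilon$. For a single quantile level, $\varepsilon^{-3}$ can be replaced with $\varepsilon^{-2}$. Neither exponent can be lowered; we do not know whether the logarithmic factors are needed.

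The result concerns spectra in which both observations of a pair are clipped at the same level, and we show that it fails for two distinct levels. It also fails for the classical spectrum normalized by the local variance. For distinct levels we obtain a substitute: outside a small proportion of windows, an empirical form of local strict stationarity holds wherever neighboring ranks are seldom nearly tied.

For local \emph{averages} of a bounded sequence, statements of this type are well known, and follow from the orthogonality of martingale increments. That argument does not apply here, because the clipping threshold moves with the window, and may keep moving at every scale. Our proof relies instead on an inequality for expectations truncated at conditional quantiles (Proposition~\ref{mart}).

The paper is organized as follows. Section~2 reviews the results for local averages, and Section~3 defines the rank-based local spectra. Section~4 establishes the inequality, from which Section~5 derives the unicity result. Section~6 contains the lower bounds and counterexamples, and Section~7 deals with distinct quantile levels. Throughout, $C$, $c>0$ and the constants implied by $O(\cdot)$ are absolute, and may change from line to line.

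\section{Regularity lemmas for local averages}

Let $m_1,\dots,m_T\in[0,1]$. Consider increasingly fine partitions of $\{1,\dots,T\}$, draw $t$ at random, and let $M_k$ be the average of $m$ over the set of the $k$th partition that contains $t$. Then $(M_k)$ is a martingale, so that
\begin{equation}\label{energy}
\sum_k \E(M_{k+1}-M_k)^2\le 1/4 .
\end{equation}
Hence only $O(\varepsilon^{-2})$ refinements can change the local averages by more than $\varepsilon$ in quadratic mean. Arguments of this kind underlie the oscillation inequalities of ergodic theory (Jones et al.\ 1998), the regularity lemma for words (Axenovich et al.\ 2013) and the local repetition lemma of Feige et al.\ (2017). Drucker (2013) showed that the average of an arbitrary binary sequence over a suitably randomized future window can be predicted. Qiao and Valiant (2019) proved that the optimal mean squared error in that problem is of order $1/\log T$, and gave extensions to statistics that are Lipschitz in the values, or concave under concatenation. The idea of trading assumptions for a choice of scale comes from those papers.

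Inequality (\ref{energy}) covers the lagged products of a series clipped at a \emph{fixed} threshold. Similarly, the regularity lemma for permutations (Cooper 2006) deals with global ranks. Neither says much about local ranks, since a whole window may occupy a negligible part of the global range.

Nor is there a version of (\ref{energy}) for empirical distribution functions in supremum norm. If $x_t=t$, those of two adjacent windows are at distance one, at every scale. This is the familiar failure of uniform martingale laws for threshold functions; see Rakhlin et al.\ (2015). The route taken by Birr et al.\ (2016), from distribution functions to copulas and then to spectra, is therefore closed. We have to show that the spectrum settles down although the local quantiles do not.

\section{Quantile spectra based on local ranks}

Let $(x_t)_{t\in\mathbb Z}$ be a real sequence; a finite series $x_1,\dots,x_T$ can be extended in any way. Ties are broken by time order, and we then regard the $x_t$'s as distinct. For a finite set $B\subset\mathbb Z$ and $t\in B$, denote by $R_{B,t}$ the rank of $x_t$ among $(x_s)_{s\in B}$.

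A \emph{window} is a nonempty finite interval $I\subset\mathbb Z$. For $\tau\in[0,1]$ and $h\ge0$, put $Y_{I,t}(\tau):=\I{R_{I,t}\le\tau|I|}$ and
\[
\gamma_I(h,\tau_1,\tau_2):=\frac1{|I|}\sum_{t:\ t,\,t+h\in I}\big(Y_{I,t}(\tau_1)-\tau_1\big)\big(Y_{I,t+h}(\tau_2)-\tau_2\big).
\]
Write $\gamma_I(h,\tau)$ for $\gamma_I(h,\tau,\tau)$.

\begin{defin}
The \emph{integrated quantile spectrum} of the window $I$ at level $\tau$ is the function of $\lambda\in[0,\pi]$ given by
\begin{align}
\FF_I(\lambda,\tau)&:=\int_0^\lambda\frac1{2\pi|I|}\Big|\sum_{t\in I}\big(Y_{I,t}(\tau)-\tau\big)e^{-i\omega t}\Big|^2d\omega\nonumber\\
&=\frac{\lambda}{2\pi}\gamma_I(0,\tau)+\frac1\pi\sum_{h\ge1}\gamma_I(h,\tau)\frac{\sin h\lambda}{h}.\label{series}
\end{align}
\end{defin}

The integrand is a centered version of the rank-based copula periodogram of Kley et al.\ (2016). It is also the time average of the discrete Wigner distribution of the clipped and windowed series.

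Let $\|\cdot\|$ be the norm of $L^2(0,\pi)$. We have $\gamma_I(0,\tau)=\tau(1-\tau)+O(1/|I|)$. Multiplying (\ref{series}) by $\sin h\lambda$ and integrating thus yields, for $h\ge1$,
\begin{equation}\label{lag}
|\gamma_I(h,\tau)-\gamma_J(h,\tau)|\le Ch\,\|\FF_I(\cdot,\tau)-\FF_J(\cdot,\tau)\|+C/|I|+C/|J| .
\end{equation}
Closeness of integrated spectra of long windows therefore entails closeness of lag-window estimators with a fixed number of lags.

\begin{defin}
A window $I$ is \emph{of scale $k$ at time $t$} if $t\in I$ and $2^{k-1}<|I|\le2^k$. The \emph{discrepancies} between scales $k$ and $l$ at time $t$ are
\[
D_t^\tau(k,l):=\max_{I,J}\|\FF_I(\cdot,\tau)-\FF_J(\cdot,\tau)\|,\qquad D_t(k,l):=\sup_{\tau\in[0,1]}D_t^\tau(k,l),
\]
where $I$ and $J$ range over all windows at time $t$ of scales $k$ and $l$, respectively.
\end{defin}

Because of the maximum, the windows may be centered, one-sided, or positioned after seeing the data.

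Under the usual assumptions, $\FF_I$ estimates the spectrum of Birr et al.\ (2016, 2017). Suppose that the data form the $T$th row of a locally strictly stationary array with continuous margins and summable strong mixing coefficients, uniformly in $T$. Let $|I|\to\infty$ while $I/T$ shrinks to $u\in(0,1)$. For each $h$, the empirical distribution function of the lag-$h$ pairs in $I$ has vanishing bias and variance. Its limit has continuous margins, so the convergence is uniform and carries over to the ranks. By (\ref{series}), $\FF_I(\cdot,\tau)$ then converges in probability to the integral of their time-varying density $\mathfrak f^u(\omega,\tau,\tau)$. None of these assumptions is made below.

\section{An inequality for conditional quantiles}

Let $\mathcal F_0\subset\dots\subset\mathcal F_K$ be a filtration, $K\ge1$, and write $\E_k$ for the conditional expectation given $\mathcal F_k$. Let $Z$ be a real random variable, and $m$ a random variable with values in $[0,1]$. Fix $\tau\in(0,1)$, suppose that $q_k$ is $\mathcal F_k$-measurable with $\PP(Z\le q_k\mid\mathcal F_k)=\tau$, and put
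\[
\Gamma_k:=\E_k\big[m\,\I{Z\le q_k}\big].
\]
No relation between $m$ and $Z$ is assumed. In general, $(\Gamma_k)$ is neither a submartingale nor a supermartingale.

\begin{prop}\label{mart}
Let $\delta_k:=\E_k\Gamma_{k+1}-\Gamma_k$. Then
\begin{enumerate}
\item[(a)] $\sum_{k<K}\PP(|\delta_k|>\varepsilon)\le2\varepsilon^{-2}$ for every $\varepsilon>0$, and
\item[(b)] $\sum_{k<K}\E(\Gamma_{k+1}-\Gamma_k)^2\le C\log^3(2K)$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof.} Put $\psi_k:=\I{Z\le q_k}-\tau$ and $d_k:=\psi_{k+1}-\psi_k$. Then $\E_k\psi_k=0$, $|d_k|\le1$ and $\delta_k=\E_k[md_k]$.

For $j\le k$, let $p_{j,k}:=\PP(Z\le q_j\mid\mathcal F_k)$, which is a martingale in $k$. Given $\mathcal F_k$, the events $\{Z\le q_j\}$ and $\{Z\le q_k\}$ are nested. Therefore
\[
\E_k[\psi_j\psi_k]=g(p_{j,k}),\qquad\text{where}\quad g(p):=\min(p,\tau)-p\tau .
\]
The function $g$ is concave on $[0,1]$, with values in $[0,1/4]$. By Jensen's inequality,
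\[
\Lambda_{j,k}:=-\E_k[\psi_jd_k]=g(p_{j,k})-\E_k\,g(p_{j,k+1})\ge0,
\]
and, by telescoping,
\begin{equation}\label{rows}
\E_j\sum_{j\le k<K}\Lambda_{j,k}\le1/4 .
\end{equation}

Now let $a_k:=\mathrm{sign}(\delta_k)\I{|\delta_k|>\varepsilon}$, which is $\mathcal F_k$-measurable, and $N:=\sum_k\E|a_k|$. For $j<k$, conditioning on $\mathcal F_k$ gives
\[
\E[a_ja_kd_jd_k]=\E\big[a_ja_k(\Lambda_{j,k}-\Lambda_{j+1,k})\big].
\]
By (\ref{rows}), the sum over $k>j$ of the absolute values of these terms is at most $\E|a_j|/2$. The diagonal terms add up to at most $N$, so that $\E(\sum_ka_kd_k)^2\le2N$. Hence
\[
\varepsilon N\le\sum_k\E[a_k\delta_k]=\E\Big[m\sum_ka_kd_k\Big]\le\sqrt{2N},
\]
which proves (a).

For (b), we use a dyadic recursion in the spirit of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). Repeating $(\mathcal F_K,q_K)$ if necessary, assume that $K=2^r$. Since $|\delta_k|\le1$, part (a) yields
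\begin{equation}\label{drift}
\sum_k\E\delta_k^2\le\int_0^12\varepsilon\min(K,2\varepsilon^{-2})\,d\varepsilon\le1+2\log K=:\rho^2 .
\end{equation}
The same bound holds along any subsequence of the filtration. For $0\le j\le r$, let
\[
Q_j^2:=\sum_{0\le i<K/2^j}\E\big(\Gamma_{(i+1)2^j}-\Gamma_{i2^j}\big)^2 .
\]

Put $\tilde\Gamma_k:=\Gamma_k$ for even $k$, and $\tilde\Gamma_k:=\E_k\Gamma_{k+1}=\Gamma_k+\delta_k$ for odd $k$. For even $k$, the increments $\tilde\Gamma_{k+1}-\tilde\Gamma_k$ and $\tilde\Gamma_{k+2}-\tilde\Gamma_{k+1}$ are orthogonal, with sum $\Gamma_{k+2}-\Gamma_k$. Thus $\sum_k\E(\tilde\Gamma_{k+1}-\tilde\Gamma_k)^2=Q_1^2$. Minkowski's inequality and (\ref{drift}) then give $Q_0\le Q_1+2\rho$.

Applied to $(\mathcal F_{i2^j})_i$, the same argument gives $Q_j\le Q_{j+1}+2\rho$. As $Q_r\le1$, we obtain $Q_0\le1+2r\rho$, which proves (b). \hfill$\qed$

\section{Approximate unicity of the time-varying quantile spectrum}

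We can now state the main result. Its bounds depend neither on the sequence nor on $T$.

\begin{theo}\label{main}
For every real sequence, all integers $T\ge2$ and $K\ge1$, and all scales $0\le k_0<\dots<k_K\le\log_2T$,
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{i=1}^K\frac1T\sum_{t=1}^TD_t^\tau(k_{i-1},k_i)^2\le C\log^4(2K)$ for every $\tau\in(0,1)$, and
\item[(b)] $\displaystyle\sum_{i=1}^K\frac1T\sum_{t=1}^TD_t(k_{i-1},k_i)^3\le C\log^4(2K)$.
\end{enumerate}
\end{theo}

\noindent\textbf{Proof.} \emph{Step 1: truncated averages.} Given weights $m_t\in[0,1]$ and a nonempty finite set $B\subset\mathbb Z$, define
\begin{equation}\label{Gamma}
\Gamma_B(\tau):=\frac1{|B|}\sum_{t\in B}m_tw_{B,t},\qquad w_{B,t}:=\min\big\{1,(\tau|B|-R_{B,t}+1)_+\big\}.
\end{equation}
The $w_{B,t}$'s select the $\tau|B|$ smallest observations, the last one fractionally. The function $\Gamma_B$ vanishes at $0$, and its slopes lie in $[0,1]$.

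If $\emptyset\ne B'\subset B$, the differences $w_{B,t}-w_{B',t}$, $t\in B'$, all have the same sign. Their sum is $\tau|B\setminus B'|-\sum_{t\in B\setminus B'}w_{B,t}$, which is at most $|B\setminus B'|$ in absolute value. Thus $|B|\Gamma_B$ and $|B'|\Gamma_{B'}$ differ by at most $2|B\setminus B'|$, and
\begin{equation}\label{trim}
|\Gamma_B(\tau)-\Gamma_{B'}(\tau)|\le3|B\setminus B'|/|B| .
\end{equation}

To connect (\ref{Gamma}) with Section~4, draw $t$ uniformly from a finite set $\Omega\subset\mathbb Z$. Let $m:=m_t$ and $Z:=R_{\Omega,t}-V$, with $V$ uniform on $(0,1)$ and independent of $t$. If $\mathcal F_k$ is generated by a partition of $\Omega$, then $\Gamma_k=\Gamma_B(\tau)$, where $B$ is the set of that partition containing $t$. Proposition~\ref{mart} therefore applies to any sequence of increasingly fine partitions of $\Omega$.

\medskip
\emph{Step 2: from partitions to arbitrary windows.} Fix the weights and $\tau$. Let $e_{t,i}$ be the maximum of $|\Gamma_I-\Gamma_J|$ over the windows $I$ and $J$ of scales $k_{i-1}$ and $k_i$ at time $t$. We claim that
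\begin{equation}\label{claim}
\sum_{i=1}^K\frac1T\sum_{t=1}^Te_{t,i}^2\le C\log^4(2K).
\end{equation}

Let $s$ be uniform on $\{1,\dots,2^{k_K+3}\}$, and call the sets $s+2^kj+\{1,\dots,2^k\}$, $j\in\mathbb Z$, the \emph{blocks of level $k$}. Let $\Omega$ be the union of the blocks of level $k_K+3$ that meet $\{1,\dots,T\}$, so that $|\Omega|\le17T$. Denote by $B_i(t)$ the block of level $k_i+3$ containing $t$, and put
\[
\mathrm{osc}(B):=\max\big\{|\Gamma_J-\Gamma_B|:\ J\subset B\text{ a window},\ |J|\ge|B|/16\big\}.
\]
With probability at least $3/4$, $B_i(t)$ contains all windows of scale $k_i$ at time $t$. With probability at least $1/2$, this holds for both $i-1$ and $i$. Hence, with $\E_s$ denoting the average over $s$,
\[
e_{t,i}^2\le6\,\E_s\Big[\mathrm{osc}(B_{i-1}(t))^2+\big(\Gamma_{B_{i-1}(t)}-\Gamma_{B_i(t)}\big)^2+\mathrm{osc}(B_i(t))^2\Big].
\]
From now on, fix $s$. By Proposition~\ref{mart}(b), the middle terms contribute at most $C\log^3(2K)$ to (\ref{claim}).

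For the other terms, let $\ell:=6+\lceil\log_2K\rceil$. In each block $B$ of level $k_i+3$, choose a window $J$ attaining $\mathrm{osc}(B)$. Let $J'$ be the union of the blocks of level $\max(k_i+3-\ell,0)$ contained in $J$. Then $|J\setminus J'|\le|B|/(32K)$, so that $|J'|\ge|B|/32$ and, by (\ref{trim}),
\[
\mathrm{osc}(B)\le|\Gamma_{J'}-\Gamma_B|+2/K .
\]
Restrict $i$ to one residue class modulo $\ell$, and list the corresponding partitions of $\Omega$ into blocks, from coarse to fine. After each of them, insert the partition obtained by splitting every block $B$ into $J'$ and $B\setminus J'$. Successive levels in the class differ by at least $\ell$, so the partitions still are increasingly fine, and there are at most $2K+2$ of them. Proposition~\ref{mart}(b) yields
\[
\sum_{i\text{ in the class}}\ \sum_{B\subset\Omega\text{ of level }k_i+3}\frac{|J'|}{|\Omega|}(\Gamma_{J'}-\Gamma_B)^2\le C\log^3(2K).
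\]
Using $|J'|\ge|B|/32$ and summing over the $\ell$ classes, we obtain (\ref{claim}).

\medskip
\emph{Step 3: from truncated averages to spectra.} Two observations lie below a common threshold if and only if the larger one does. Which of them is the larger does not depend on the window. Accordingly, for $h\ge1$, let $\Gamma^h_B$ be given by (\ref{Gamma}) with
\[
m_t^h:=\tfrac12\big(\I{x_{t-h}<x_t}+\I{x_{t+h}<x_t}\big).
\]
Charging each pair to its larger member, we get
\[
\sum_{t:\ t,\,t+h\in I}Y_{I,t}(\tau)Y_{I,t+h}(\tau)=2\sum_{t\in I}m_t^hY_{I,t}(\tau)+O(h).
\]
Since $\sum_t|Y_{I,t}(\tau)-w_{I,t}|\le1$, and since $\gamma_I$ and $\Gamma_I^h$ are bounded,
\[
\gamma_I(h,\tau)=2\Gamma_I^h(\tau)-\tau^2+O\big(\min(1,h/|I|)\big).
\]
Now $\sum_{h\ge1}h^{-2}\min(1,h/|I|)^2\le C/|I|$. Parseval's identity and (\ref{series}) thus give
\begin{equation}\label{DE}
D_t^\tau(k_{i-1},k_i)\le C\,\mathcal E_{t,i}(\tau)+C\,2^{-k_{i-1}/2},
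\end{equation}
where, with $I$ and $J$ as in Step 2,
\[
\mathcal E_{t,i}(\tau)^2:=\max_{I,J}\sum_{h\ge1}h^{-2}\big(\Gamma_I^h(\tau)-\Gamma_J^h(\tau)\big)^2 .
\]
Applying (\ref{claim}) for each $h$, we obtain
\begin{equation}\label{Ebound}
\sum_{i=1}^K\frac1T\sum_{t=1}^T\mathcal E_{t,i}(\tau)^2\le C\log^4(2K).
\end{equation}
As the $k_i$'s are distinct, (\ref{DE}) and (\ref{Ebound}) establish (a).

Finally, $\mathcal E_{t,i}$ vanishes at $0$ and is Lipschitz with constant $2$. Therefore
\[
\sup_\tau\mathcal E_{t,i}(\tau)^3\le6\int_0^1\mathcal E_{t,i}(\tau)^2d\tau .
\]
Part (b) follows from (\ref{DE}) upon integrating (\ref{Ebound}) over $\tau$. \hfill$\qed$

\medskip
The unicity statement announced in the introduction is a direct consequence.

\begin{corol}\label{crit}
Let $0<\varepsilon<1/2$. For every real sequence and every $T\ge2$, there exists a set $\mathcal C$ of at most $C\varepsilon^{-3}\log^4(1/\varepsilon)$ \emph{critical scales} such that
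\[
\frac1T\sum_{t=1}^TD_t(k,l)\le\varepsilon
\]
whenever $0\le k\le l\le\log_2T$ and $[k,l]\cap\mathcal C=\emptyset$. For a given $\tau$, the same holds for $D_t^\tau$ with at most $C\varepsilon^{-2}\log^4(1/\varepsilon)$ critical scales.
\end{corol}

\noindent\textbf{Proof.} Let $k_0:=0$. As long as possible, let $k_{i+1}$ be the smallest $k\in(k_i,\log_2T]$ with $T^{-1}\sum_tD_t(k_i,k)>\varepsilon/2$. If this produces $\mathcal C=\{k_0,\dots,k_K\}$ with $K\ge1$, Theorem~\ref{main}(b) and Jensen's inequality give $K(\varepsilon/2)^3\le C\log^4(2K)$, hence the bound on $|\mathcal C|$. If $[k,l]$ avoids $\mathcal C$ and $k_i$ is the last critical scale before $k$, use $D_t(k,l)\le D_t(k_i,k)+D_t(k_i,l)$. The second statement follows in the same way from Theorem~\ref{main}(a). \hfill$\qed$

\medskip
In asymptotic terms, for most exponents $\theta$, all window lengths $T^{\theta+o(1)}$ define the same time-varying spectrum.

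\begin{corol}
For every triangular array of real numbers and every positive sequence $\eta_T\to0$, there exist sets $\Theta_T\subset(0,1)$, depending on the array and with Lebesgue measure tending to one, such that
\[
\sup_{\theta\in\Theta_T}\ \max_{k,l}\ \frac1T\sum_{t=1}^TD_t(k,l)=o(1)
\]
as $T\to\infty$. The maximum is over all scales with $T^{\theta-\eta_T}\le2^k,2^l\le T^{\theta+\eta_T}$.
\end{corol}

\noindent\textbf{Proof.} Apply Corollary~\ref{crit} with $\varepsilon=\varepsilon_T\to0$ so slowly that $\eta_T\varepsilon_T^{-3}\log^4(1/\varepsilon_T)\to0$. Remove from $(0,1)$ the closed $\eta_T$-neighborhoods of $0$, of $1$, and of the points $k/\log_2T$, $k\in\mathcal C$. \hfill$\qed$

\medskip
Theorem~\ref{main} also has a predictive meaning. Draw $t\le T$ and $k\le\log_2T$ uniformly at random, and use the window of length $2^k$ ending at $t$ to forecast the integrated spectrum of the one starting at $t$. Since $D_t^\tau(k,k)\le2D_t^\tau(k,k\pm1)$, the mean squared error at a given level is $O((\log\log T)^4/\log T)$ as $T\to\infty$, for every sequence.

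\section{Optimality and counterexamples}

We first show that the exponents $2$ and $3$ are the right ones.

\begin{prop}\label{lower}
For arbitrarily large $K$, and $T=2^K$, there exists a sequence such that
\begin{enumerate}
\item[(a)] $D_t^{1/2}(k-1,k)\ge cK^{-1/2}$
\end{enumerate}
for at least $cKT$ pairs $(t,k)\in\{1,\dots,T\}\times\{1,\dots,K\}$. The same statement holds with (a) replaced by
\begin{enumerate}
\item[(b)] $D_t(k-1,k)\ge cK^{-1/3}$.
\end{enumerate}
Consequently, the powers of $\varepsilon$ in Corollary~\ref{crit} cannot be improved.
\end{prop}

\noindent\textbf{Proof.} To each $j\in\{0,\dots,2^{K-2}-1\}$ we shall attach a value $\xi_j\in(-1,1)$ and a weight $b_j\in\{0,1\}$. Let $(x_{4j+1},\dots,x_{4j+4})$ be $(\xi_j,\xi_j,1,1)$ if $b_j=1$, and $(\xi_j,1,\xi_j,1)$ if $b_j=0$. For a dyadic block $B$ of indices $j$, let $I(B)$ be the corresponding window, and define $\Gamma_B$ by (\ref{Gamma}) from the $\xi_j$'s and $b_j$'s. Then
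\[
\gamma_{I(B)}(1,\tau)=\tfrac14\Gamma_B(2\tau)-\tau^2+O(1/|B|),\qquad\tau\le1/2 .
\]
By (\ref{lag}), it suffices to separate the functions $\Gamma$ of the two halves of $B$. At least one half then is separated from $B$ itself.

Read the binary digits of $j$, from the most significant one, as independent fair signs. Consider the majority sign of a run of $M$ consecutive digits, with $M$ odd and large. Suppose that $B$ fixes exactly $r<M/2$ digits of that run, and that their sum $S$ satisfies $|S|\le\sqrt M$. By Chebyshev's inequality, this holds for at least half of the blocks of that length. The conditional probabilities of a negative majority in the two halves of $B$ differ by the probability $\Delta$ that $M-r-1$ fair signs add up to $-S$. By Stirling's formula,
\[
c/\sqrt M\le\Delta\le2/\sqrt M .
\]
Since $|B|\ge2^{M/2}$, terms of order $1/|B|$ are negligible in comparison.

For (a), take $M=K-2$ and $\xi_j=0$, and let $b_j$ indicate a negative majority. The values of $\Gamma(1)$ on the two halves differ by $\Delta$, as required.

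For (b), let $N$ be a power of two, $M:=16N^2+1$ and $K-2:=NM+\log_2(2N)$. The first $NM$ digits form $N$ runs, with majority signs $s_1,\dots,s_N$. The remaining digits encode a label $a\in\{1,\dots,2N\}$. Put
\[
\xi_j:=\sum_{i\le\min(a-1,N)}s_i2^{-i},\qquad b_j:=\I{a\le N}.
\]
Let $B$ be as above for the $i$th run, and let $y:=\sum_{l<i}s_l2^{-l}$, which is constant on $B$. Consider one half of $B$, and let $p$ be the conditional probability that $s_i=-1$ there. Its points fall into three groups.
\begin{itemize}
\item Points with $a<i$ have weight one and values different from $y$. The mass $A$ of those below $y$ is the same in both halves.
\item Points with $a=i$ have mass $1/(2N)$, weight one, and value $y$.
\item Points with $a>i$ have mass $W:=1-i/(2N)$, of which a mass $1/2$ has weight zero. They lie below $y$ if $s_i=-1$, and above $y$ otherwise.
\end{itemize}
On this half, therefore,
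\[
\Gamma(u)=u-p/2\qquad\text{for}\quad A+Wp\le u\le A+Wp+1/(2N).
\]
As $W\Delta\le1/(2N)$, the two intervals of values of $u$ associated with the two halves overlap. At a common point, the functions $\Gamma$ differ by $\Delta/2\ge cK^{-1/3}$. This applies to the first half of every run, hence to a fixed proportion of all scales, and (b) follows.

In case (b), at least $cK$ values of $k$ satisfy $T^{-1}\sum_tD_t(k-1,k)>\varepsilon$, with $\varepsilon$ a small multiple of $K^{-1/3}$. For each of them, $k-1$ or $k$ has to be critical, so that $|\mathcal C|\ge c\varepsilon^{-3}$. Case (a) similarly gives $|\mathcal C|\ge c\varepsilon^{-2}$. \hfill$\qed$

\medskip
Next, we show that Theorem~\ref{main} depends on the particular form of the quantile spectrum.

\begin{prop}\label{counter}
For each of the following statistics, there exists a sequence such that every sufficiently long window $I\subset\mathbb N$ contains two windows, of length at least $|I|/16$, on which the values of the statistic differ by at least $1/5$:
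\begin{enumerate}
\item[(a)] the cross-quantile covariance at lag one and levels $(1/4,3/4)$;
\item[(b)] the ordinary sample autocorrelation at lag one.
\end{enumerate}
For these statistics and a small fixed $\varepsilon$, the number of critical scales is of order $\log T$.
\end{prop}

\noindent\textbf{Proof.} (a) Let $\sigma(j)$ be obtained by exchanging the digits $2$ and $3$ in the base-four expansion of $j\ge0$. Put $x_{2j+1}:=-1/(j+1)$ and $x_{2j+2}:=\sigma(j)$. Consider a dyadic block of $4^{r+1}$ indices $j$, and let $J_1$ and $J_2$ be the windows corresponding to its two halves.

In both windows, the lowest quarter of the observations occupies the odd times of the first half. The highest quarter occupies the even times of the second half in $J_1$, but those of the first half in $J_2$. Hence
\[
\gamma_{J_1}(1,\tfrac14,\tfrac34)=\tfrac1{16}+O(4^{-r}),\qquad\gamma_{J_2}(1,\tfrac14,\tfrac34)=-\tfrac3{16}+O(4^{-r}).
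\]
Every long window $I$ contains such a block with more than $|I|/8$ observations.

(b) Let $2^{v(j)}$ be the largest power of two dividing $j\ge1$. Put $x_{2j-1}:=100^{v(j)}$ and $x_{2j}:=(-100)^{v(j)}$. Let $j$ range over $(j_0,j_0+2^r]$, with $j_0$ a multiple of $2^{r+1}$. The last two observations are $100^r(1,(-1)^r)$. The Euclidean norm of all the others is less than $0.011$ times the norm of that pair. The sum of all observations is $O(100^r)$, so centering is negligible for large $r$.

The autocorrelation thus lies within $0.03$ of $(-1)^r/2$. On $(j_0,j_0+2^{r-1}]$, it lies within $0.03$ of $(-1)^{r-1}/2$. Every long window $I$ contains the observations of some $(j_0,j_0+2^{r+1}]$ with $2^{r+2}>|I|/4$.

In both examples, one of any two successive large scales has the following property: for a fixed proportion of the times $t$, the statistic changes by at least $1/10$ between the dyadic block containing $t$ and its half containing $t$. The last assertion follows. \hfill$\qed$

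\section{Distinct quantile levels and local strict stationarity}

In the example of Proposition~\ref{counter}(a), most observations have almost the same rank as the observation two steps away. We conclude by showing that such near-ties are the only obstruction to local strict stationarity, in an empirical sense and outside a small proportion of windows.

For a window $I$, let $F_{I,h}(y,z):=|I|^{-1}\sum_{t\in I}\I{x_t\le y,\ x_{t+h}\le z}$. Birr et al.\ (2017) define local strict stationarity by requiring bivariate distribution functions to vary little in supremum norm. An empirical counterpart of that requirement is that
\[
S_h(I):=\max_{J\subset I}\frac{|J|}{|I|}\,\|F_{J,h}-F_{I,h}\|_\infty
\]
be small, where $J$ ranges over windows. Near-ties are measured by
\[
\nu_H(I):=\frac1{H|I|}\#\Big\{(s,t)\in I^2:\ |s-t|<H,\ |R_{I,s}-R_{I,t}|\le|I|/H\Big\}.
\]
For long windows from a stationary ergodic process with uniformly bounded bivariate copula densities, $\nu_H(I)$ is of order $1/H$.

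\begin{prop}\label{full}
Let $T\ge2$, $K:=\lfloor\log_2T\rfloor$ and $I_{t,k}:=\{t+1,\dots,t+2^k\}$. For every real sequence, every power of two $H\ge2$, every $1\le h\le H$ and every $\eta>0$,
\[
\frac1{KT}\sum_{k=1}^K\sum_{t=1}^TS_h(I_{t,k})\,\I{\nu_H(I_{t,k})\le\eta}\le C\Big(\sqrt\eta+\frac H{\sqrt K}\Big).
\]
\end{prop}

\noindent\textbf{Proof.} Use the shifted blocks of Section~5, with $s$ uniform on $\{1,\dots,2^K\}$. Let $\Omega$ be the union of the blocks of level $K$ that meet $\{1,\dots,2T\}$, so that $|\Omega|\le4T$. The window $I_{t,k}$ is a block with probability $2^{-k}$. It therefore suffices to show, for fixed $s$, that the sum of $|B|S_h(B)$ over the blocks $B\subset\Omega$ of levels $1,\dots,K$ with $\nu_H(B)\le\eta$ is at most $C|\Omega|(K\sqrt\eta+H\sqrt K)$.

Blocks shorter than $H$ contribute at most $|\Omega|\log_2H$. Each of the remaining ones is contained in a maximal one, and the maximal ones are disjoint. Let $I$ be one of them. It is enough to prove that
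\begin{equation}\label{goal}
\sum_{B\subset I,\ |B|\ge H}|B|S_h(B)\le C|I|\big(K\sqrt\eta+H\sqrt K\big).
\end{equation}

Divide the observations of $I$ into $H$ cells of $|I|/H$ consecutive ranks. For a block $B\subset I$, let $\kappa(B)$ be the sum of the squared proportions of $B$ that fall in these cells. By convexity, the average of $\kappa(B)$ over the blocks of any given length at least $H$ is bounded by its average over the blocks of length $H$. The latter is at most $\nu_H(I)\le\eta$.

Round $y$ and $z$ down to the nearest cell maximum, or to $-\infty$ if there is none. This changes $f_t:=\I{x_t\le y,\ x_{t+h}\le z}$ for at most $2|B|\sqrt{\kappa(B)}+h$ times $t\in B$. Hence
\begin{equation}\label{round}
S_h(B)\le\max_fM_f(B)+4\sqrt{\kappa(B)}+2h/|B| .
\end{equation}
Here $f$ ranges over the $H^2$ sequences obtained when $y$ and $z$ are cell maxima, and
\[
M_f(B):=\frac1{|B|}\max_{J\subset B}\Big|\sum_{t\in J}(f_t-\bar f_B)\Big|,
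\]
with $\bar f_B$ the average of $f$ over $B$. The last two terms of (\ref{round}) contribute at most $4|I|(K\sqrt\eta+1)$ to (\ref{goal}).

For the first term, fix $f$, and let $\beta(B)$ be the difference between the averages of $f$ over the two halves of $B$. By (\ref{energy}), $\sum_{B\subset I}|B|\beta(B)^2\le|I|$. Expand $f-\bar f_B$ in the Haar basis of $B$. At each level, at most two Haar functions have a nonzero sum over a given window $J$. Therefore
\[
|B|^{1/2}M_f(B)\le2\sum_{i\ge0}2^{-i/2}\Big(\sum_{B'\subset B,\ |B'|=2^{-i}|B|}|B'|\beta(B')^2\Big)^{1/2}.
\]
Squaring, applying the Cauchy-Schwarz inequality and summing over $B$ gives $\sum_{B\subset I}|B|M_f(B)^2\le C|I|$. It follows that
\[
\sum_{B\subset I,\ |B|\ge H}|B|\max_fM_f(B)\le(K|I|)^{1/2}(CH^2|I|)^{1/2},
\]
which establishes (\ref{goal}). \hfill$\qed$

\medskip
Since copulas are Lipschitz, closeness of bivariate distribution functions passes to the cross-quantile covariances, as in the proof of Proposition~1 of Birr et al.\ (2016). For windows $J\subset I$, this gives
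\[
\sup_{\tau_1,\tau_2}|\gamma_J(h,\tau_1,\tau_2)-\gamma_I(h,\tau_1,\tau_2)|\le C\,\frac{|I|S_h(I)+h}{|J|}.
\]
For small $\eta$ and large $T$, Proposition~\ref{full} thus controls the whole copula kernel, at any fixed lag, in all but a small proportion of windows, apart from those with many near-ties. By Proposition~\ref{counter}, this proviso cannot be dropped when $\tau_1\ne\tau_2$. By Theorem~\ref{main}, it is not needed when $\tau_1=\tau_2$.

\end{document}
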